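# Covering a Graph with Dense Subgraphs at All Densities, with an Approximation Scheme for Community Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Triangle-based algorithms can provably cover a graph with many dense subgraphs. Their guarantees concern sets of constant density whose size is comparable to their degrees. Networks also contain communities that are large, sparse, overlapping, or nested. We give one extraction algorithm that competes with all of these at once, with no assumption on the input graph.

Fix $k$ and $\varepsilon$. In time $O((m+n)^{1+\varepsilon})$, our randomized algorithm finds a family of vertex sets with constant overlap. For every $\rho$ simultaneously, its sets of density $\Omega(\rho^{1+\varepsilon})$ cover as many edges, up to $O(\varepsilon m)$, as any family of density-$\rho$ sets with at most $k$ sets per vertex.

A sharper form of this guarantee gives a bicriteria approximation scheme for fitting community models to an unweighted graph. In the same time, we find a nonnegative factorization with $O(\log\log n)$ memberships per vertex. Its Poisson negative log-likelihood is at most $1+\varepsilon$ times that of every factorization with $k$ memberships per vertex, whatever the number of communities. The same output competes with every assortative hierarchical model, of any depth. Against hierarchies, $\Omega(\log\log n)$ memberships are necessary for any constant ratio.

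## 1 Introduction

A large network is usually summarized by listing groups of vertices that are unusually well connected. No single density describes these groups. The authors of one paper form a clique. Their research area is far sparser, yet much denser than the whole network. One person can belong to several groups of each kind.

Basu, Paul-Pena, Qian, Seshadhri, Huang, and Subbian [6] argued that dense subgraph discovery should cover the graph with many sets, rather than optimize one set. Their algorithm repeatedly cleans the graph, grows a set from a seed, and extracts it. It captures a constant fraction of every *regularly triangle-rich* (RTR) set. Such a set has constant triangle density, and its degrees are comparable to its size. They ask for more general cleaning procedures, for uses in downstream tasks, and for a hierarchy of output sets.

Moving to lower densities is an obstacle for their method. A community much larger than its degrees may have no triangles, and two hops from a seed may reach almost none of it.

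Practitioners handle this range by fitting a generative model, such as a block model [12], an overlapping community model [5], or a dendrogram [9]. Likelihood scores all densities on a common scale. But it is usually optimized by local search or sampling, with no worst-case guarantee.

This leads to two questions. *Can one efficiently computable family of subgraphs be nearly optimal at every density? Does such a family explain the graph as well as the best community model?*

### 1.1 Our Contributions

**One family for all densities.** Our algorithm, WalkExtractor, partitions the edges into pieces with little vertex overlap. At every density, the pieces compete with every family of bounded overlap (Theorem 3.3). The price is a factor $1+\varepsilon$ in the exponent of the density. We need no triangles, regularity, or separation.

**A guarantee for every set.** A slower, deterministic version covers almost all edges of *every* set that holds a constant fraction of its members' edges, with the same loss in density (Theorem 3.4). This includes all RTR sets.

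**Nearly optimal likelihood.** We obtain a $(1+\varepsilon)$-approximation to the Poisson negative log-likelihood of the best model with $k$ memberships per vertex, using $O_{k,\varepsilon}(\log\log n)$ memberships (Theorem 3.7). In the competing model, a membership may be in a degree-corrected community or in an entire assortative hierarchy. We know of no earlier worst-case approximation scheme for this problem when the number of communities is unbounded.

**A matching bound on overlap.** For this class of models, $\log\log n$ is the right order, regardless of running time (Theorem 3.8).

These results are theoretical. The constants are large, and the guarantees are informative only when the degrees exceed the overlap allowed in the output.

## 2 Related Work

The extraction method of [6] descends from the decomposition of triangle-dense graphs by Gupta, Roughgarden, and Seshadhri [11]. Basu and Seshadhri [7] extend it to overlapping *triadic cohorts*, which have constant density and diameter two. Alon et al. [1] cover all maximal cliques by dense sets, with no constant bound on overlap. Arora, Ge, Sachdeva, and Schoenebeck [4] recover overlapping communities under generative and gap assumptions. They too use the condition that communities account for a constant fraction of a vertex's edges. Trading uncovered edges against covered pairs is the idea behind the LambdaCC objective of Veldt, Gleich, and Wirth [20].

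The Poisson model of overlapping communities is due to Ball, Karrer, and Newman [5]. Its asymmetric form is nonnegative matrix factorization with the Kullback–Leibler objective [14]. For row-sparse Boolean factorization under Hamming loss, Chen, Song, Tao, and Zhang [8] give average-case recovery, and worst-case additive error $\varepsilon n^2$ in quasi-polynomial time. That error exceeds the number of edges in a sparse graph.

Closest to our technique is work on small-set expansion. Following Arora, Barak, and Steurer [3], both Kwok and Lau [13] and Oveis Gharan and Trevisan [16] find a set of volume $O(s^{1+\varepsilon})$ and conductance $O(\sqrt{\phi/\varepsilon})$ when one of volume $s$ and conductance $\phi$ exists. Steurer [18] treats conductance close to one. Our Lemma 5.2 builds on their idea of running a walk until its chance of staying in the set is polynomially small. It also uses the truncation of Spielman and Teng [17] and a recursion in the style of Lovász and Simonovits [15]. Those results concern conductance and volume. We need the loss to depend only on density, and the work to be chargeable to the extracted edges.

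For constant densities we use weak regularity, due to Frieze and Kannan [10], with a codegree test as in [2]. Comparing a regular approximation with all predictors of bounded complexity follows Trevisan, Tulsiani, and Vadhan [19].

## 3 The main problem

We work with a simple bipartite graph $H=(X,Y,E)$ with $n$ vertices and $m\ge1$ edges. Its adjacency matrix is $M$. An undirected graph $G$ is represented by taking $X$ and $Y$ to be copies of its vertex set, so each edge of $G$ appears twice.

**Definition 3.1.** A *block* is a pair $(A,B)$ with $A\subseteq X$ and $B\subseteq Y$. It covers the pairs in $A\times B$. Its *area* is $|A||B|$, and its *square area* is $\max(|A|,|B|)^2$. A family $\mathcal Q$ of blocks has *overlap* $k$ if every vertex is in at most $k$ blocks. We write $\operatorname{area}(\mathcal Q)$ for its total area, and $\operatorname{miss}(\mathcal Q)$ for the number of edges it does not cover.

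**Definition 3.2.** A *piece* is a block together with a nonempty set $F$ of edges that it covers. Its *density* is $|F|$ divided by its area. When $E$ is partitioned into pieces, $\rho(e)$ is the density of the piece that owns $e$.

Single edges are pieces of density one. The difficulty is to get high density and low overlap together.

**Theorem 3.3.** *Let $k\ge1$ and $\varepsilon\in(0,1/2]$. There are $\alpha,c\ge(\varepsilon/k)^{O(1/\varepsilon)}$ with the following property. WalkExtractor runs in time $(k/\varepsilon)^{O(1/\varepsilon)}(m+n)^{1+\varepsilon}$. With probability at least $1-1/n$, it partitions $E$ into a sequence of pieces such that:*

*(i) At each of its vertices, a piece owns at least an $\alpha$ fraction of the edges not owned by earlier pieces.*

*(ii) For every $\gamma\in(0,1]$ and every family $\mathcal Q$ of overlap $k$,*
$$\#\{e:\rho(e)<c\gamma^{1+\varepsilon}\}\le(1+\varepsilon)\operatorname{miss}(\mathcal Q)+\gamma\operatorname{area}(\mathcal Q).$$

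*The theorem also holds with square area in place of area throughout.*

By (i), the pieces have overlap $O(\alpha^{-1}\log n)$. To *trim to $K$* is to remove each vertex from all but its first $K$ pieces. By (i) again, this removes at most $2e^{-\alpha K}m$ edges from their pieces.

**Theorem 3.4.** *A deterministic version, slower by a factor of at most $n$, satisfies Theorem 3.3 and the following. For every block $(A,B)$ and every $\gamma\in(0,1]$, the number of its edges with $\rho(e)<c\gamma^{1+\varepsilon}$ is at most*
$$\gamma\operatorname{area}(A,B)+\frac{\varepsilon}{k}\sum_{x\in A\cup B}\deg(x).$$

**Connection to coverage.** The edge density of a vertex set $S$ in $G$ is $E(S)/\binom{|S|}2$, where $E(S)$ counts the edges inside $S$.

**Corollary 3.5.** *For an undirected graph $G$, in the time and with the probability of Theorem 3.3, one can find a family of vertex sets with overlap $(k/\varepsilon)^{O(1/\varepsilon)}$ and the following property. For every $\rho\in(0,1]$, its sets of edge density $\Omega_{k,\varepsilon}(\rho^{1+\varepsilon})$ cover at most $3\varepsilon|E(G)|$ fewer edges than any overlap-$k$ family of sets of edge density at least $\rho$.*

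*Proof.* Use square area. The blocks $(S,S)$ of a competing family have total area at most $2km/\rho$. Taking $\gamma=\varepsilon\rho/(2k)$ bounds the right side of (ii) by $\operatorname{miss}(\mathcal Q)+2\varepsilon m$.

Trim to $K=\lceil\alpha^{-1}\ln(4/\varepsilon)\rceil$, and discard pieces that lose more than half their edges. This loses at most $\varepsilon m$ edges and at most halves the remaining densities. For each remaining piece, output $A\cup B$ as a subset of $V(G)$. Its edge density is at least a quarter of the density of the piece. ∎

**Connection to likelihood.** A model assigns a rate $\lambda(x,y)\ge0$ to each pair. Its *loss* is the Poisson negative log-likelihood
$$\mathcal L(\lambda)=\sum_{x,y}\ell_\lambda(x,y),\qquad \ell_\lambda=\lambda-M\ln\lambda,$$
where $0\ln0=0$. Write $\|\lambda\|$ for the sum of all rates, and $\ln^+$ for $\max(\ln,0)$. We have $\ell_\lambda\ge\lambda/2$ everywhere. On edges, $\ell_\lambda\ge\max(1,\ln^+(1/\lambda))$. Hence
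$$\mathcal L(\lambda)\ \ge\ \max\Big(m,\ \tfrac12\|\lambda\|,\ \sum_{e\in E}\ln^+\tfrac1{\lambda(e)}\Big).\tag{1}$$

**Definition 3.6.** A *product term* is a function $u(x)v(y)$ with $u,v\ge0$. A *nested term* is a nonnegative function $\kappa$ such that, for every $\tau>0$, the set $\{\kappa\ge\tau\}$ is a union of vertex-disjoint blocks. A *$k$-model* is a sum of any number of such terms in which each vertex meets the supports of at most $k$ terms.

The following are all examples.

- A factorization $UV^{\mathsf T}$ with $U,V\ge0$ and at most $k$ nonzeros per row is a $k$-model, for any inner dimension. This includes the model of [5] with $k$ memberships per vertex.
- A degree-corrected assortative planted partition, with any number of parts, is a $2$-model.
- Take any dendrogram whose node rates increase toward the leaves. Give each pair the rate of its lowest common ancestor. This is a $1$-model.

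**Theorem 3.7.** *Fix $k$ and $\varepsilon>0$. A randomized algorithm running in time $O_{k,\varepsilon}((m+n)^{1+\varepsilon})$ outputs $U,V\ge0$ with $O_{k,\varepsilon}(\log\log n)$ nonzeros per row. With probability $1-O(1/n)$,*
$$\mathcal L(UV^{\mathsf T})\le(1+\varepsilon)\,\mathcal L(\lambda)\quad\text{for every $k$-model }\lambda.$$

**Theorem 3.8.** *For every $C\ge1$ there are arbitrarily large bipartite graphs, each with a $1$-model $\lambda$, such that the following holds. If $U,V\ge0$ and $\mathcal L(UV^{\mathsf T})\le C\mathcal L(\lambda)$, then some row of $U$ or $V$ has $\Omega_C(\log\log n)$ nonzeros.*

## 4 The Main Ideas Behind WalkExtractor

We keep the cycle of growing, cleaning, and extracting from [6], with three changes. A random walk replaces the two-hop search. Cleaning tests what fraction of a vertex's edges stay in the set. Extraction deletes edges and leaves the vertices available.

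Let $R$ be the set of edges not yet extracted. Let $r(x)$ be the degree of $x$ in $R$, and let $\operatorname{vol}(S)=\sum_{x\in S}r(x)$.

**Cleaning.** The *$\alpha$-core* of $S$ is obtained by repeatedly deleting a vertex $x$ that has $r(x)=0$, or has fewer than $\alpha r(x)$ neighbors in the current set. This removes at most $\alpha\operatorname{vol}(S)$ edges. The core is the unique largest subset in which no vertex can be deleted, so it is monotone in $S$.

**Parameters.** Set
$$\delta=\frac1{\lceil30/\varepsilon\rceil},\quad q=\frac1\delta+1,\quad \beta=\frac{\varepsilon}{8kq^2},\quad \Lambda=\Big(\frac8{\beta^3}\Big)^{1/\delta},\quad \alpha=\frac{\beta^3}{32\Lambda}.$$
The algorithm has a phase for each $\gamma=1,\frac12,\frac14,\dots$. In phase $\gamma$, set
$$\Gamma=\frac8{\beta\gamma},\qquad W=\lceil\Gamma^\delta\rceil,\qquad T=4+\Big\lceil\frac{4\ln W}{\ln(1/\beta)}\Big\rceil,$$
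$$N=\beta^{-T},\qquad \sigma=\frac1{\Lambda N^3},\qquad \rho_\gamma=\frac{\alpha^2\beta\gamma}{W^2N^3}.$$
Since $W^4\beta^{-4}\le N\le W^4\beta^{-5}$ and $W\le2\Gamma^\delta$, there is $c_0\ge(\varepsilon/k)^{O(1/\varepsilon)}$ with
$$\rho_\gamma\ge c_0\gamma^{1+14\delta}\ge c_0\gamma^{1+\varepsilon},\qquad \sigma\ge c_0\gamma^{12\delta}.\tag{2}$$

**Growing.** A *band* consists of the vertices on one side with $r(x)\in[W^i,W^{i+1})$, for an integer $i\ge0$. Take a seed $x_0\in X$ and a band $Z$ of $Y$. Walk randomly on $R$ from $x_0$, and kill the walk when it leaves the union of $Z$ and the band of $x_0$.

Let $r(x)f_t(x)$ be the probability of being at $x$ at time $t$. For $y$ in either band, $f_{t+1}(y)$ is the average of $f_t$ over the neighbors of $y$. The *truncated* walk $\tilde f_t$ sets values below a threshold $\theta$ to zero, at the start and after every step. Let $\operatorname{Ball}(x_0,Z,\theta)$ be the union of the supports of $\tilde f_0,\dots,\tilde f_T$.

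Each support has volume at most $1/\theta$. Averaging does not increase the maximum error, so $0\le f_t-\tilde f_t\le(t+1)\theta$. Thus, for $t\le T$,
$$\operatorname{vol}(\operatorname{Ball})\le(T+1)/\theta,\qquad \{f_t>(T+1)\theta\}\subseteq\operatorname{Ball}.\tag{3}$$

> **Algorithm 1: WalkExtractor$(H,k,\varepsilon)$**
>
> Set $R=E$. Run the phases $\gamma=1,\frac12,\dots$, ending with the first $\gamma\le1/(4n^2)$. In each phase, repeat the following while $R\neq\emptyset$.
>
> 1. Sample $\lceil(20/\varepsilon)\ln n\rceil$ independent uniform edges of $R$. Their endpoints in $X$ are the seeds.
> 2. For $\theta=1,\frac12,\dots$ in this order, while $\theta\ge\sigma/m$, try every seed $x_0$ and every band $Z$. Form the piece consisting of the $\alpha$-core of $\operatorname{Ball}(x_0,Z,\theta)$ and all edges of $R$ inside it. *Accept* it if it has at least $\sigma/\theta$ edges and density at least $\rho_\gamma$. Stop at the first acceptance.
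> 3. If a piece was accepted, output it and delete its edges from $R$. Otherwise, end the phase.

The deterministic version uses every $x\in X$ with $r(x)>0$ as a seed.

### 4.1 Challenges in the analysis

A walk may leave a community with high probability at every step. We run it only until its chance of staying is about $\gamma^{O(\varepsilon)}$. The surviving probability is still too concentrated for a region with no dense pieces. The piece we find must also be large enough to pay for the walk. This requires tracking the probability above every threshold.

Likelihood raises two more issues. First, an unexplained edge can cost $\log n$, so we cannot discard an $\varepsilon$ fraction of the edges. Measuring degrees in the *remaining* graph resolves this, because it makes (ii) multiplicative in the number of missed edges.

Second, an edge at density $\rho$ costs about $\ln(1/\rho)$. The loss in the exponent therefore becomes a factor $1+\varepsilon$, but the constant $c$ adds a constant cost to every edge. We remove that cost by refitting the densest pieces.

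## 5 Analysis

Fix a phase $\gamma$ and the current graph $R$. Until §5.2, "area" may mean either notion. We use only two properties. Area is at least $|A||B|$. Also, if $|A'|\le\xi|A|$ and $|B'|\le\xi|B|$, then $\operatorname{area}(A',B')\le\xi^2\operatorname{area}(A,B)$.

A *target* is a nonempty block $(A,B)$ such that:

- each of $A$ and $B$ lies in a single band;
- every $x\in A\cup B$ has at least $\beta r(x)$ neighbors in the block;
- the block contains at least $\beta\gamma\operatorname{area}(A,B)$ edges of $R$.

**Lemma 5.1.** *In any block $(A,B)$, all but $\gamma\operatorname{area}(A,B)+\frac{\varepsilon}{8k}\operatorname{vol}(A\cup B)$ of the edges of $R$ lie in targets.*

*Proof.* Discard each $x\in A$ with $r(x)<\gamma|B|/8$, and symmetrically in $B$. This loses at most $\gamma|A||B|/4$ edges. Discard each $x\in A$ with $r(x)>|B|/\beta$, and symmetrically in $B$. This loses at most $\beta\operatorname{vol}(A\cup B)$ edges. All these thresholds use the original sizes.

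The remaining degrees on each side differ by a factor of at most $\Gamma\le W^{1/\delta}$, so they meet at most $q$ bands. Split the block into at most $q^2$ sub-blocks by bands, and take the $\beta$-core of each. This loses at most $\beta q\operatorname{vol}(A\cup B)$ edges. The cores that are not targets contain at most $q^2\beta\gamma\operatorname{area}(A,B)$ edges in total. Adding the four losses proves the lemma. ∎

**Lemma 5.2.** *If some seed lies in a target, then Step 2 accepts a piece.*

*Proof.* Let the target be $(A,B)$, with $m_0$ edges and seed $x_0\in A$. Put $S=A\cup B$. Let $a$ and $b$ be the lower degree limits of the two bands, and let $Z$ be the band of $B$.

We have $m_0\le aW|A|$, $m_0\le bW|B|$, and $|A||B|\le m_0/(\beta\gamma)$. Hence $m_0\le abW^2/(\beta\gamma)$. Also $\operatorname{vol}(S)\le2m_0/\beta$. With $h_0=1/(ab)$, these give
$$(2h_0\operatorname{vol}(S))^\delta\le(W^2\Gamma^2)^\delta\le W^4.\tag{4}$$
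Define
$$h_*=\frac{\beta^T}{2\operatorname{vol}(S)},\qquad \theta_*=\frac{2^{-T}h_*}{4(T+1)}.$$

*Some core is large.* We claim that for some power of two $\theta\in(\theta_*,1]$, the $\alpha$-core of $\operatorname{Ball}(x_0,Z,\theta)$ has at least $\sigma/\theta$ edges. Suppose not. Let
$$P_t(h)=\sum_{x:\,f_t(x)>h}r(x)f_t(x),\qquad \zeta=4(T+1)\Lambda\sigma.$$
We first show that for $t<T$ and $h\ge2^{-T}h_*$,
$$P_{t+1}(h)\le4P_t(\Lambda h)+8\Lambda\alpha P_t(h/2)+4\zeta.\tag{5}$$
If $h>1$, the left side is zero. Otherwise, choose a power of two $\theta$ with $\frac h{4(T+1)}<\theta\le\frac h{2(T+1)}$. Put
$$S_0=\{h/2<f_t\le\Lambda h\},\qquad S_1=\{f_{t+1}>h\}.$$
These sets lie on opposite sides, and both lie in the ball by (3). The core of $S_0\cup S_1$ is contained in the core of the ball. So at most $\alpha\operatorname{vol}(S_0\cup S_1)+\sigma/\theta$ edges join $S_0$ to $S_1$.

Now $P_{t+1}(h)$ is the sum of $f_t(x)$ over the edges $xy$ with $y\in S_1$. Splitting by the value of $f_t(x)$ gives
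$$P_{t+1}(h)\le P_t(\Lambda h)+\Lambda\alpha h\operatorname{vol}(S_0\cup S_1)+\zeta+\tfrac h2\operatorname{vol}(S_1).$$
We have $h\operatorname{vol}(S_0)\le2P_t(h/2)$ and $h\operatorname{vol}(S_1)\le P_{t+1}(h)$. Since $\Lambda\alpha\le1/4$, rearranging gives (5).

Next, for $1\le t\le T$ and $h\ge2^{t-T}h_*$, we have
$$P_t(h)\le\beta^{3(t-1)}(h_0/h)^\delta+6^t\zeta.\tag{6}$$
For $t=1$, this holds because $f_1\le h_0$ and $P_1\le1$. The inductive step follows from (5), using
$$4\Lambda^{-\delta}+8\Lambda\alpha2^\delta\le\beta^3,\qquad (4+8\Lambda\alpha)6^t+4\le6^{t+1}.$$

By (4) and (6),
$$P_T(h_*)\le\beta^{2T-3}W^4+4(T+1)6^T\beta^{3T}\le\beta^T/8+\beta^T/4.$$
But the walk stays in $S$ for $T$ steps with probability at least $\beta^T$. Therefore $P_T(h_*)\ge\beta^T-h_*\operatorname{vol}(S)=\beta^T/2$. This contradiction proves the claim.

*That core is dense.* Call it $(A',B')$, with edge set $F$. Since $\sigma/\theta\le|F|\le m$, this $\theta$ is in the range of Step 2. By (3),
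$$|F|\le(T+1)/\theta_*\le16(T+1)^22^T\beta^{-T-1}m_0\le N^3m_0.$$
Put $\xi=W|F|/(\alpha m_0)$. Every vertex of $A'$ has at least $\alpha a$ edges in $F$, so $|A'|\le|F|/(\alpha a)\le\xi|A|$. Similarly $|B'|\le\xi|B|$. The density is therefore at least
$$\frac{|F|\,\beta\gamma}{\xi^2m_0}=\frac{\alpha^2\beta\gamma\,m_0}{W^2|F|}\ge\rho_\gamma.$$
So Step 2 accepts this piece, unless it accepts another one first. ∎

*Proof of Theorems 3.3 and 3.4, except for the running time.* Property (i) holds because every piece is an $\alpha$-core.

Suppose at least $\varepsilon|R|/4$ edges lie in targets. Then some seed lies in a target, except with probability $n^{-5}$. There are at most $n^4$ executions of Step 1. By Lemma 5.2, with probability at least $1-1/n$, every phase ends with at most $\varepsilon|R|/4$ edges in targets. This event does not depend on $\mathcal Q$.

At the end of phase $\gamma_0$, sum Lemma 5.1 over the blocks of $\mathcal Q$. Their volumes total at most $2k|R|$, so
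$$|R|\le\operatorname{miss}(\mathcal Q)+\gamma_0\operatorname{area}(\mathcal Q)+\varepsilon|R|/2.$$
Thus $|R|\le(1+\varepsilon)\operatorname{miss}(\mathcal Q)+2\gamma_0\operatorname{area}(\mathcal Q)$. Taking $\mathcal Q=\{(X,Y)\}$ shows that $R$ is empty after the last phase.

Given $\gamma$, choose a power of two $\gamma_0\in(\gamma/4,\gamma/2]$. By (2), all pieces extracted through phase $\gamma_0$ have density at least $c\gamma^{1+\varepsilon}$, where $c=c_0/16$. If $\gamma_0$ is beyond the last phase, these are all the pieces. This proves (ii).

In the deterministic version, each phase ends with no targets. Lemma 5.1 then gives Theorem 3.4 directly. ∎

### 5.1 Running time

Store $R$ in adjacency lists and in an array that supports deletion and sampling. By (3), growing and cleaning a ball takes time $(T+1)/\theta$, up to logarithmic factors. There are $O(\log n)$ bands, and $T=O(\log n)$.

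The thresholds decrease geometrically. So an execution of Step 2 that accepts $F$ at threshold $\theta$ takes time
$$\widetilde O\big(1/(\varepsilon\theta)\big)\le\widetilde O\big(|F|/(\varepsilon\sigma)\big).$$
The sets $F$ are disjoint. Each phase also has at most one unsuccessful execution, which costs $\widetilde O(m/(\varepsilon\sigma))$.

In every phase $\gamma\ge1/(8n^2)$, so (2) gives $1/\sigma=O(n^{4\varepsilon/5}/c_0)$. The stated time bound follows. Using all seeds multiplies it by at most $n$.

### 5.2 From densities to likelihood

From now on, area means $|A||B|$. We first approximate a model by weighted blocks.

**Lemma 5.3.** *Let $\lambda$ be a $k$-model, $w>1$, and $0<s<S$. There is a function $\lambda'=\sum_i c_i\mathbf 1_{A_i\times B_i}$ such that:*

*(a) its blocks have overlap at most $k(\log_w(S/s)+3)$;*

*(b) $\lambda'\le\lambda$ everywhere, and $\lambda'\ge(\lambda-ks)/w^2$ wherever $\lambda\le S$;*

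*(c) $0<c_i\le S$, and if $w\ge2$ then $c_i\ge s/w^2$.*

*Proof.* For a product term $uv$, take the blocks
$$\{w^i\le u<w^{i+1}\}\times\{w^j\le v<w^{j+1}\}\quad\text{with }s/w^2<w^{i+j}\le S,$$
and give them weights $w^{i+j}$. For a nested term $\kappa$, take the blocks of $\{\kappa\ge sw^j\}$ for each $j\ge0$ with $sw^j\le S$. Give them weight $s$ if $j=0$, and weight $s(w^j-w^{j-1})$ otherwise.

In both cases, the result never exceeds the term. It is at least $w^{-2}$ times the term wherever the term lies in $[s,S]$. At any pair, the terms smaller than $s$ sum to at most $ks$. This gives (b). Parts (a) and (c) follow from the ranges of the exponents. ∎

**Lemma 5.4.** *Run WalkExtractor on $E'\subseteq E$ with parameters $\lceil5k/\varepsilon\rceil$ and $\varepsilon$. If the run succeeds, then for every $k$-model $\lambda$,*
$$\sum_{e\in E'}\ln\frac1{\rho(e)}\le(1+\varepsilon)^2(1+3\varepsilon)\sum_{e\in E'}\ln^+\frac1{\lambda(e)}+C_0|E'|+\varepsilon\|\lambda\|,$$
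*where $C_0$ depends only on $k$ and $\varepsilon$.*

*Proof.* For $\tau\le2^{-1/\varepsilon}$, apply Lemma 5.3 with $s=\tau$ and $w=S=\tau^{-\varepsilon}$. The blocks have overlap at most $5k/\varepsilon$ and total area at most $\|\lambda\|\tau^{-1-2\varepsilon}$. They cover every pair with $k\tau<\lambda\le S$. At most $\tau^\varepsilon\|\lambda\|$ pairs have $\lambda>S$.

Put $p=(1+\varepsilon)(1+3\varepsilon)$. Theorem 3.3(ii) with $\gamma=\tau^{1+3\varepsilon}$ gives
$$\#\{e\in E':\rho(e)<c\tau^p\}\le(1+\varepsilon)\,\#\{e\in E':\lambda(e)\le k\tau\}+3\tau^\varepsilon\|\lambda\|.$$
Substitute $\tau=\exp(-t)$ and integrate over $t\ge t_0$, where $t_0\ge\max(\ln k,1/\varepsilon)$. We obtain
$$\sum_{e\in E'}\Big(\frac1p\ln\frac c{\rho(e)}-t_0\Big)\le(1+\varepsilon)\sum_{e\in E'}\ln^+\frac1{\lambda(e)}+\frac{3\exp(-\varepsilon t_0)}{\varepsilon}\|\lambda\|.$$
Choose $t_0$ so that $3p\exp(-\varepsilon t_0)\le\varepsilon^2$, and multiply by $p$. ∎

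### 5.3 The constant density case

It remains to remove the term $C_0|E'|$. We use weak regularity [10], and include a proof for rectangular matrices.

**Lemma 5.5.** *Let $Q$ be an $a\times b$ zero-one matrix, and let $\omega\in(0,1)$. In time $O_\omega(ab\log n)$, one can partition its rows and columns into $O_\omega(1)$ parts each. With probability at least $1-n^{-3}$, the matrix $\bar Q$ of averages over pairs of parts satisfies*
$$|u^{\mathsf T}(Q-\bar Q)v|\le\omega ab\,\|u\|_\infty\|v\|_\infty\quad\text{for all }u,v.$$

*Proof.* Start with the trivial partitions, and put $\Delta=Q-\bar Q$. If the conclusion fails, Cauchy–Schwarz gives $\sum_{j,j'}|(\Delta^{\mathsf T}\Delta)_{jj'}|\ge\omega^2ab^2$. For each column $\Delta_j$ we have $\|\Delta^{\mathsf T}\Delta_j\|_1\le ab$. So a random column has $\|\Delta^{\mathsf T}\Delta_j\|_1\ge\omega^2ab/2$ with probability at least $\omega^2/2$.

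Try $O_\omega(\log n)$ columns, and stop if none qualifies. Otherwise, take the sign vectors $v=\operatorname{sign}(\Delta^{\mathsf T}\Delta_j)$ and $u=\operatorname{sign}(\Delta v)$. Then $u^{\mathsf T}\Delta v\ge\omega^2ab/2$. Refining by these signs increases $\|\bar Q\|_F^2$ by at least $\omega^4ab/4$. This can happen at most $4/\omega^4$ times. ∎

*Proof of Theorem 3.7.* It suffices to obtain the ratio $1+O(\varepsilon)$ for $\varepsilon\le1/2$, with an absolute implied constant. All named constants depend only on $k$ and $\varepsilon$. The construction does not depend on $\lambda$. Write $L=\mathcal L(\lambda)$ and $\eta=\varepsilon/(C_0+\ln(1/\varepsilon))$.

*Step 1: Keep the dense pieces.* Apply Lemma 5.4 to $E$. By (1), $\sum_e\ln(1/\rho(e))\le C_1L$ for a constant $C_1$. Put $\rho_1=\exp(-C_1/\eta)$. Then at most $\eta L$ edges have $\rho(e)<\rho_1$.

Trim to a constant $K_1$, losing at most $\eta m$ edges. Keep the blocks of the pieces whose original density is at least $\rho_1$. Their total area is at most $m/\rho_1$.

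*Step 2: Make them disjoint as sets of pairs.* Give each kept block an independent uniform color from $\{1,\dots,\lceil4K_1^2/\eta\rceil\}$. Ignore any vertex that lies in two blocks of the same color. The *type* of any other vertex is the set of colors of its blocks.

Split each block into sub-blocks by the types on its two sides. Call a sub-block a *cell* if the color of its block is the smallest color common to the two types. No pair lies in two cells. The cells have constant overlap and total area at most $m/\rho_1$.

A covered edge lies in a cell whenever the at most $2K_1$ blocks at its endpoints have distinct colors. So the expected number of edges lost is at most $\eta m/2$. Among $O(\log n)$ trials, with probability $1-1/n$, some coloring loses at most $\eta m$. Use that coloring, and let $E'$ be the set of edges in no cell. Then $|E'|\le3\eta L$.

*Step 3: Fit the cells.* Apply Lemma 5.5 to $M$ on each cell, with a small constant $\omega$ chosen below. Let $\bar M$ be the resulting function, extended by zero outside the cells. We claim that
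$$\sum_{\text{cells}}\ell_{\bar M}\le(1+2\varepsilon)\sum_{\text{cells}}\ell_\lambda+2\varepsilon m,\tag{7}$$
where the sums run over all pairs in cells.

Let $\nu=\varepsilon\rho_1$. Choose a constant $S\ge1$ such that $\ln(z/\nu)\le\varepsilon z$ for all $z>S$. Apply Lemma 5.3 with this $S$, with $w=1+\varepsilon$, and with $s=\nu/k$. The blocks of $\lambda'$ have constant overlap $K_2$. Put $\hat\lambda=\nu+\lambda'$, so that $\nu\le\hat\lambda\le\nu+\lambda$.

Where $\lambda\le S$, we have $\hat\lambda\ge\lambda/w^2$. Where $\lambda>S$, we have $\ln(\lambda/\hat\lambda)\le\varepsilon\lambda\le2\varepsilon\ell_\lambda$. Since $\ell_\lambda\ge1$ on edges, both cases give
$$\ell_{\hat\lambda}\le\nu+(1+2\varepsilon)\ell_\lambda.\tag{8}$$

The function $z\mapsto z-\bar M\ln z$ is minimized at $z=\bar M$. Also, $\bar M$ is the average of $M$ on each pair of parts. Hence
$$\sum_{\text{cells}}\ell_{\bar M}=\sum_{\text{cells}}(\bar M-\bar M\ln\bar M)\le\sum_{\text{cells}}\ell_{\hat\lambda}+\sum_{\text{cells}}(M-\bar M)\ln\hat\lambda.\tag{9}$$

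To bound the last sum, consider each set $J$ of blocks of $\lambda'$ with nonempty intersection $A_J\times B_J$. We include $J=\emptyset$, whose intersection is $X\times Y$. Möbius inversion gives
$$\ln\hat\lambda=\sum_Jg_J\mathbf 1_{A_J\times B_J},\qquad g_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\ln\Big(\nu+\sum_{i\in I}c_i\Big).$$
The numbers $|g_J|$ are bounded by a constant, and each vertex occurs in at most $2^{K_2}$ of these intersections.

Take independent random signs $\chi_J$, and put $u=\sum_J\chi_Jg_J\mathbf 1_{A_J}$ and $v=\sum_J\chi_J\mathbf 1_{B_J}$. Then $\ln\hat\lambda=\mathbb E[uv^{\mathsf T}]$, and $\|u\|_\infty\|v\|_\infty\le C_2$ for a constant $C_2$. By Lemma 5.5, the last sum in (9) is at most $\omega C_2m/\rho_1$. Choose $\omega=\varepsilon\rho_1/C_2$. Together with (8), this proves (7).

*Step 4: Fit the remaining edges.* Apply Lemma 5.4 to $E'$, and let $\rho'$ denote the new densities. Give each new piece a weight equal to $\varepsilon$ times its density. Trim to $K=O_{k,\varepsilon}(\log\log n)$, losing at most $\varepsilon m/\ln(n^2/\varepsilon)$ edges.

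Let $\mu$ be the sum of $\bar M$, these trimmed weighted blocks, and the constant $\varepsilon m/n^2$. This is a nonnegative sum of blocks with overlap $O_{k,\varepsilon}(\log\log n)$. So it has the required form $UV^{\mathsf T}$.

The last two summands of $\mu$ have total rate at most $2\varepsilon m$. Each edge lost in this trimming has $\ln(1/\mu)\le\ln(n^2/\varepsilon)$. Therefore
$$\mathcal L(\mu)\le\sum_{\text{cells}}\ell_{\bar M}+\sum_{e\in E'}\ln\frac1{\varepsilon\rho'(e)}+3\varepsilon m.$$
By Lemma 5.4, (1), and $|E'|\le3\eta L$, the second sum is at most $(1+O(\varepsilon))\sum_{e\in E'}\ell_\lambda(e)+5\varepsilon L$. The cells and $E'$ are disjoint, and $\ell_\lambda\ge0$. Adding (7) gives $\mathcal L(\mu)\le(1+O(\varepsilon))L$.

Apart from the two runs of WalkExtractor, the construction takes time $\widetilde O_{k,\varepsilon}(m+n)$. ∎

**Symmetric output.** For an undirected graph, one may want the form $\Theta\Theta^{\mathsf T}$ used in [5]. Replace each term $z\mathbf 1_{A\times B}$ of $\mu$ by the column $a\mathbf 1_A+b\mathbf 1_B$, where $ab=z/4$ and $a|A|=b|B|$. The total rate is unchanged, and $\Theta\Theta^{\mathsf T}\ge(\mu+\mu^{\mathsf T})/4$ entrywise. By the AM–GM inequality, the loss grows by at most $m\ln2$. This gives ratio $1+\ln2+\varepsilon$ for symmetric factorizations.

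### 5.4 The overlap is necessary

The hard instance is a hierarchy with about $\log\log n$ levels, each contributing equally to the loss.

*Proof of Theorem 3.8.* Put $a=24C$, and fix a power of two $g\ge2a+8$. Let $J\to\infty$. For $J<i\le2J$, define
$$t_i=g^i,\qquad D=t_{2J}^4,\qquad d_i=D/t_i,\qquad s_i=d_i2^{t_i}.$$
Each side of the graph is $\{1,\dots,n_0\}$, where $n_0=s_{2J}$. Thus $J=\Theta_C(\log\log n)$.

The partitions into consecutive intervals of length $s_i$ are nested. The *level* of a pair is the least $i$ for which its endpoints share an interval. Set $\lambda=2^{-t_i}$ on pairs of level $i$. This is a nested term. Include each edge independently with probability $\lambda$.

With high probability, every vertex has between $d_i/2$ and $2d_i$ edges of level $i$. Also, for all $A$, $B$, and $i$, the number of level-$i$ edges in $A\times B$ is at most
$$2^{1-t_i}|A||B|+3(|A|+|B|)\ln n_0.\tag{10}$$
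The first fact is a Chernoff bound. The second is a union bound, using $\Pr[Z\ge2\mathbb EZ+z]\le\exp(-z)$ for binomial $Z$. Fix such a graph. It has $\mathcal L(\lambda)\le2n_0DJ$.

Suppose $\mu=UV^{\mathsf T}$ has at most $K$ nonzeros per row and $\mathcal L(\mu)\le2Cn_0DJ$. We may assume $K\le J$. By (1), $\|\mu\|\le4Cn_0DJ$, so $2^{-t_i}\|\mu\|=o(n_0d_i)$ uniformly in $i$.

For at least half the levels, the sum of $\ln^+(1/\mu)$ over the edges of that level is at most $4Cn_0D$. Fix such a level $i$. At least $n_0d_i/4$ of its edges have $\mu\ge2^{-at_i}$.

Apply Lemma 5.3 to $\mu$ with $w=2$, $s=2^{-(a+1)t_i}$, and $S=2^{t_i}$. The blocks cover all but $o(n_0d_i)$ of these edges. They have overlap $O(Jt_i)$ and total area at most $4\|\mu\|2^{(a+1)t_i}$. Two kinds of blocks are negligible.

- By (10), blocks with $|A|\le s_i2^{-t_i/2}$ contain at most $O(n_0Jt_i)(d_i2^{-t_i/2}+\ln n_0)=o(n_0d_i)$ edges of level $i$.
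- Blocks with $|A|\ge s_i2^{(a+2)t_i}$ contain at most $\sum s_i|B|\le4\|\mu\|2^{-t_i}=o(n_0d_i)$ such edges.

So at least $n_0d_i/5$ edges of level $i$ lie in blocks with
$$s_i2^{-t_i/2}<|A|<s_i2^{(a+2)t_i}.$$
These blocks contain at least $n_0/10$ vertices of $X$. By the choice of $g$, the displayed intervals for different $i$ are disjoint.

Each set $A$ has the form $\{x:2^j\le U_{xz}<2^{j+1}\}$ for a column $z$. These sets do not depend on $i$, and each nonzero entry of $U$ belongs to exactly one of them. So each entry serves at most one level. Thus $U$ has at least $(J/2)(n_0/10)$ nonzero entries, and $K\ge J/20$. ∎

## 6 Conclusion and Future Directions

Repeated extraction of dense subgraphs works at every density. With a small amount of overlap, it fits any graph almost as well as the best bounded-overlap or assortative hierarchical model. Several questions remain.

- *Density:* Can the loss $\rho^\varepsilon$ be reduced while keeping constant overlap and polynomial time? We prove no lower bound on this loss.
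- *Flat models:* Theorem 3.8 uses a deep hierarchy. Against product terms alone, constant overlap may suffice in polynomial time.
- *Hierarchies:* Lowering the density threshold gives a growing chain of families, but the pieces do not form a tree. Can a bounded number of trees achieve the same likelihood?
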